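# Universal ε-approximators from quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\varrho$ be a norm on $\mathbb{R}^d$, and let $F$ consist of the clustering functions $f(x)=\min_{i\le k}\varrho(x-c_i)^\alpha$. Langberg and Schulman showed that any probability measure can be replaced by $\tilde O((\alpha^4+1)2^{4\alpha}d^2k^3/\varepsilon^2)$ weighted points, changing the integral of every $f\in F$ by a factor of only $1\pm\varepsilon$.

We give a short proof of this theorem, for all norms and all $\alpha>0$, with a bound that is smaller by a factor of $dk$.

The idea is to cut each of the $dk$ coordinates of the centers at the quantiles of one monotone function. The resulting boxes give a finite list of test functions, fixed before sampling, and Hoeffding's inequality finishes the proof. We use no VC theory, double sampling, polytope approximation, counting of arrangements, chaining or iterated size reduction.

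## 1 Introduction

This paper concerns the approximation of integrals $\bar f:=\int f\,d\mu$ by short weighted sums, in the following setting.

(a) $f$ belongs to a family $F$ of nonnegative functions on a normed space $\mathcal X=(\mathbb{R}^d,\varrho)$. A single set of weighted points must serve the whole family.

(b) $\mu$ is a Borel probability measure for which these integrals are finite. Its support may be infinite and unbounded.

Langberg and Schulman [11] proved that for clustering functions with $k$ centers, $\mathrm{poly}(d,k,1/\varepsilon)$ points give relative error $\varepsilon$. Our aim is an elementary proof of their theorem. Three lines of research bear on it.

(1) *Sensitivity and VC theory.* One samples with weights that make the integrands bounded, and then limits the number of ways the family can behave on the sample [11, 7, 16, 1]. General norms need extra work, since the translates of a single convex body in $\mathbb{R}^3$ can have infinite VC dimension [13].

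(2) *Core-sets by discretization.* For a measure on $n$ points, one takes a union bound over a finite set of candidate centers [4, 5, 9]. This set grows with $n$, so a further argument is needed to remove $n$ from the result.

(3) *Bracketing in statistics.* One traps each function between two members of a fixed finite list, and tests the sample only on the list [2, 6]. This is the method we use.

**Definition 1.** *A nonnegative, finitely supported measure $\nu$ is an ε-approximator for $\mu$ and $F$ if $|\int f\,d\nu-\bar f|\le\varepsilon\bar f$ for every $f\in F$. Its size is the cardinality of its support.*

### 1.1 The general approach: integration by bracketing.

Weighted sampling turns clustering functions into functions with values in $[0,1]$. The difficulty is to control all of them at once. The centers range over an unbounded space, and $\mu$ may have structure at arbitrarily many scales, so a net that serves every point of the support can be arbitrarily large.

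We ask instead for a partition of the possible centers that serves the points *on average*. Move one coordinate of one center from $-\infty$ to $\infty$. In a suitable basis, the change in a truncated clustering function at $x$ is dominated by the change in a bounded monotone function of that coordinate, whatever the other coordinates are. The average over $x$ of these monotone functions is again bounded and monotone. We cut the axis into pieces on which the average increases equally. The positions of the cuts depend on $\mu$, but their number does not.

### 1.2 Our results.

We keep the notation of [11].

**Definition 2.** *For $k\ge1$ and $\alpha>0$, the family $W(\mathcal X,k,\alpha)$ consists of the functions $f_C(x)=\min_{1\le i\le k}\varrho(x-c_i)^\alpha$, where $C=(c_1,\dots,c_k)$ is any tuple of centers in $\mathbb{R}^d$.*

For this family, the finiteness assumption in (b) says that $\int\varrho^\alpha d\mu<\infty$. Without it every $\bar f$ is infinite. (For $\alpha=0$ the functions are constant, and one point suffices.) Throughout, $0<\varepsilon<1$.

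**Theorem 1.1.** *For every norm $\varrho$, every $\alpha>0$ and every $\mu$, the family $W(\mathcal X,k,\alpha)$ has an ε-approximator of size*
$$O\!\left(\frac{2^{4\alpha}\,d\,k^2}{\varepsilon^2}\Big(\alpha+\log\frac{2dk}{\varepsilon}\Big)\right).\tag{1.1}$$
*The implied constant is absolute.*

This contains the main theorem of [11] (Theorem 1.1 there), whose bound is $\tilde O((\alpha^4+1)2^{4\alpha}d^2k^3/\varepsilon^2)$, over the whole range of parameters, including $\alpha\to0$.

The same proof gives the algorithmic theorem of [11]. As in that paper, we assume oracles for $\varrho$ and $\mu$ and for drawing from the sampling distributions.

**Theorem 1.2.** *Fix constants $\beta,c>0$, and let $\mu$ be supported on $n$ points. Suppose that in time $T_{\beta,c}$ one can find $f^*\in W(\mathcal X,\beta k,\alpha)$ with $\overline{f^*}\le c\bar f$ for all $f\in W(\mathcal X,k,\alpha)$. Then, with probability at least $1/2$, one can find an ε-approximator of size at most $M$ in time $T_{\beta,c}+O(nd\beta k)+O(M)$, where $M$ is of the order (1.1).*

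Apart from basic real analysis, the only result we use without proof is Hoeffding's inequality.

### 1.3 Related work.

The proof in [11] bounds the total sensitivity and replaces the unit ball by a polytope. It then builds a "cover code" from an arrangement by a case analysis, and adapts double sampling to such codes. Varadarajan and Xiao [16] shortened the sensitivity bound. Feldman and Langberg [7] replaced cover codes by a reduction to VC-type sampling theorems such as [12]. These improvements together give the shortest earlier route that we know. For a general norm it still needs the polytope, a count of cells in an arrangement, and the VC-type theorem. Our brackets replace all three.

A $d$-dimensional normed space has doubling dimension $O(d)$, so results for doubling metrics also apply when $\mu$ has finite support. Huang, Jiang, Li and Wu [10] use a random perturbation of the metric and a probabilistic shattering dimension. For fixed $\alpha\ge1$, Cohen-Addad, Saulpic and Schwiegelshohn [5] obtain size $\tilde O(dk\min\{k\varepsilon^{-2},\varepsilon^{-\max(2,\alpha)}\})$ through a decomposition into rings and groups. For fixed $\alpha\ge2$, Hu, Huang, Li and Xu [9] obtain $\tilde O(dk^{2-2/\alpha}\varepsilon^{-2})$. They too sample within clusters and apply Hoeffding's inequality, but their cover depends on $n$, and they follow it with the iterated size reduction of [3]. In these settings (1.1) is therefore not a new bound. Our contribution is the proof.

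Several of its ingredients are borrowed. Sampling separately within the clusters of a rough solution goes back to Chen [4]. For Euclidean $k$-means, our one-cluster statement (Theorem 4.1) is essentially the "lightweight coreset" theorem of Bachem, Lucic and Krause [1], who prove it by pseudo-dimension. Lemma 3.1 is the sensitivity calculation of [16, 1]. The observation that a function with distant centers is nearly constant on a cluster is used in [11, 5].

Cutting at quantiles is the device in the classical proof of the Glivenko–Cantelli theorem. Brackets were applied to $k$-means by Telgarsky and Dasgupta [15], following Pollard [14]. Their bounds concern unweighted samples and solutions of bounded cost, and depend on higher moments of $\mu$. The step that is new, to our knowledge, is the direct bracketing of clustering functions in Theorem 4.2, with a count independent of both the measure and the norm.

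### 1.4 Layout of the paper.

Section 2 recalls how brackets control a sample, and Section 3 gives the sampling weight. Section 4 treats one cluster. Section 5 sums over clusters to obtain Theorems 1.1 and 1.2. The quantile construction is in Section 6.

## 2 Brackets and sampling

Let $q$ be a probability measure on $\mathbb{R}^d$.

**Definition 3.** *An η-bracket is a pair of Borel functions $0\le\ell\le u\le1$ with $\int(u-\ell)\,dq\le\eta$. It covers a Borel function $g$ if $\ell\le g\le u$ everywhere.*

For a multiset $R$ of $m$ points, write $\hat g=\frac1m\sum_{x\in R}g(x)$. Hoeffding's inequality [8] states that if the points are drawn independently from $q$ and $0\le g\le1$, then
$$\Pr\Big[\,\big|\hat g-\textstyle\int g\,dq\big|>\eta\,\Big]\le2e^{-2m\eta^2}.$$

**Lemma 2.1.** *Fix $N$ η-brackets and $0<\delta<1$. Draw $m\ge\ln(4N/\delta)/(2\eta^2)$ independent points from $q$. With probability at least $1-\delta$, every $g$ covered by one of the brackets satisfies $|\hat g-\int g\,dq|\le2\eta$.*

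*Proof.* By a union bound, with probability at least $1-\delta$ all $2N$ endpoints of the brackets have error at most $\eta$. In that event, $\ell\le g\le u$ gives
$$\hat g\le\hat u\le\int u\,dq+\eta\le\int g\,dq+2\eta.$$
The lower bound follows in the same way from $\ell$. ∎

## 3 Clustering functions and their envelope

From now on, let
$$W=W(\mathcal X,k,\alpha),\qquad A=\max(1,\alpha),\qquad \gamma=\min(1,\alpha),\qquad w(x)=(1+\varrho(x))^\alpha.$$
Note that $A\gamma=\alpha$. Call a probability measure $\mu$ *normalized* if $\int\varrho^\alpha d\mu=1$. Such a measure represents one cluster, translated to the origin and rescaled.

**Lemma 3.1.** *Let $f\in W$.*

*(1) $f\le\max(1,f(0))\,w$.*

*(2) If $\mu$ is normalized, then $\bar w\le2^{\alpha+1}$ and $\max(1,f(0))\le2^\alpha(\bar f+1)$.*

*Proof.* The function $f^{1/\alpha}$ is the distance to a set, so
$$|f(x)^{1/\alpha}-f(0)^{1/\alpha}|\le\varrho(x).\tag{3.2}$$
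Hence $f(x)^{1/\alpha}\le\max(1,f(0)^{1/\alpha})(1+\varrho(x))$, which is (1).

For $a,b\ge0$ we have $(a+b)^\alpha\le2^\alpha(a^\alpha+b^\alpha)$. Thus $w(x)\le2^\alpha(1+\varrho(x)^\alpha)$, and by (3.2), $f(0)\le2^\alpha(f(x)+\varrho(x)^\alpha)$. Integrating these two inequalities gives (2). ∎

## 4 ε-approximators and brackets for $W(\mathcal X,k,\alpha)$

For one cluster we allow an additive error of $\varepsilon$ in addition to the relative error. Given a normalized $\mu$, draw a multiset $R$ of $m$ independent points from
$$dq=(w/\bar w)\,d\mu,$$
and let $\nu$ give weight $\bar w/(m\,w(x))$ to each sampled point $x$.

**Theorem 4.1.** *For $0<\delta<1$ there is a sample size*
$$m(\varepsilon,\delta)=O\!\left(\frac{2^{4\alpha}}{\varepsilon^2}\Big(dk\Big(\alpha+\log\frac{2dk}{\varepsilon}\Big)+\log\frac1\delta\Big)\right)$$
*such that for any normalized $\mu$, with probability at least $1-\delta$,*
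$$\Big|\int f\,d\nu-\bar f\Big|\le\varepsilon(\bar f+1)\qquad\text{for all }f\in W.$$

We first bracket the functions truncated at a fixed height, and then show that a few heights suffice. In both steps $q$ is any probability measure, $0<\eta\le1$, and
$$L=\lceil2Adk/\eta\rceil.$$

### 4.1 Truncated functions.

**Theorem 4.2.** *Let $h:\mathbb{R}^d\to(0,\infty)$ be continuous. The functions $\min(1,f/h)$, for $f\in W$, are covered by $L^{dk}$ η-brackets.*

This is proved in Section 6.

### 4.2 Removing the truncation.

Let $J=\lceil A\log_2L\rceil$. If $f(0)\le2^J$, let $\tau_f$ be the least of $1,2,4,\dots,2^J$ that is at least $f(0)$. Otherwise let $\tau_f=f(0)$. In either case
$$\max(1,f(0))\le\tau_f\le2\max(1,f(0)).\tag{4.3}$$
By Lemma 3.1(1), the function $g_f=f/(\tau_fw)$ takes values in $[0,1]$.

**Lemma 4.1.** *The functions $g_f$, for $f\in W$, are covered by at most $L^{dk+2}$ η-brackets.*

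*Proof.* Theorem 4.2, applied with $h=w,2w,\dots,2^Jw$, covers all $g_f$ with $f(0)\le2^J$.

One more bracket covers the rest. Suppose $f(0)>2^J$, and put $D=f(0)^{1/\alpha}$. Then $D^\alpha>L^A$, so $D^\gamma>L$. Dividing (3.2) by $D(1+\varrho(x))$ gives
$$|g_f^{1/\alpha}-w^{-1/\alpha}|\le1/D.$$
For $a,b\in[0,1]$ we have $|a^\alpha-b^\alpha|\le A|a-b|^\gamma$, by subadditivity if $\alpha\le1$ and by the mean value theorem if $\alpha\ge1$. Hence $|g_f-1/w|\le A/L\le\eta/2$. So $g_f$ lies between the two functions $1/w\pm\eta/2$, clipped to $[0,1]$.

We have used at most $(J+2)L^{dk}$ brackets. Since $L\ge2A\ge2$, we have $J+2\le\frac L2\log_2L+3\le L^2$. ∎

### 4.3 Proof of Theorem 4.1.

Take
$$\eta=\frac{\varepsilon}{2^{2\alpha+3}},\qquad m=\left\lceil\frac{\ln(4L^{dk+2}/\delta)}{2\eta^2}\right\rceil.$$
This $m$ has the stated order, because $\ln L=O(\alpha+\log(2dk/\varepsilon))$. By Lemmas 2.1 and 4.1, with probability at least $1-\delta$ we have $|\hat g_f-\int g_f\,dq|\le2\eta$ for all $f\in W$.

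The definitions of $\nu$ and $q$ give $\int f\,d\nu=\bar w\tau_f\,\hat g_f$ and $\bar f=\bar w\tau_f\int g_f\,dq$. By (4.3) and Lemma 3.1(2),
$$\Big|\int f\,d\nu-\bar f\Big|\le2\eta\,\bar w\,\tau_f\le2\eta\cdot2^{\alpha+1}\cdot2^{\alpha+1}(\bar f+1)=\varepsilon(\bar f+1).\qquad∎$$

## 5 From a bi-criteria solution to an ε-approximator

Now let $\mu$ be arbitrary. We apply Theorem 4.1 in each cluster of a rough solution $f^*$. The additive errors then sum to $\varepsilon\overline{f^*}$.

**Theorem 5.1.** *Let $f^*\in W(\mathcal X,K,\alpha)$. Sampling within the Voronoi cells of $f^*$ gives a measure $\nu$ on at most $K\,m(\varepsilon,\frac1{2K})$ points such that, with probability at least $1/2$,*
$$\Big|\int f\,d\nu-\bar f\Big|\le\varepsilon\big(\bar f+\overline{f^*}\big)\qquad\text{for all }f\in W.$$

*Proof.* Let $v_1,\dots,v_K$ be the centers of $f^*$, and let $U_1,\dots,U_K$ be their Voronoi cells, with ties given to the least index. Put $p_i=\mu(U_i)$ and $\Delta_i=\int_{U_i}f^*d\mu$. If $\Delta_i=0$, the restriction $\mu|_{U_i}$ is concentrated at $v_i$, and we take $\nu_i=\mu|_{U_i}$.

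Otherwise let $r_i=(\Delta_i/p_i)^{1/\alpha}$. The map $T_i(x)=(x-v_i)/r_i$ carries $\mu|_{U_i}/p_i$ to a normalized measure. Apply Theorem 4.1 to that measure with $\delta=1/(2K)$. Map the sample back by $T_i^{-1}$, multiply its weights by $p_i$, and call the result $\nu_i$. Since $f_C(x)=r_i^\alpha f_{T_iC}(T_ix)$, multiplying the inequality of Theorem 4.1 by $p_ir_i^\alpha=\Delta_i$ gives
$$\Big|\int f\,d\nu_i-\int_{U_i}f\,d\mu\Big|\le\varepsilon\Big(\int_{U_i}f\,d\mu+\Delta_i\Big)\qquad\text{for all }f\in W.$$
With probability at least $1/2$ this holds for every $i$. Set $\nu=\sum_i\nu_i$ and sum over $i$. ∎

*Proof of Theorem 1.1.* If $\mu$ has at most $k$ support points, take $\nu=\mu$. Otherwise choose disjoint open balls of a common radius $2r$ about $k+1$ support points. Each $f\in W$ has no center in one of these balls. So $f\ge r^\alpha$ on the concentric ball of radius $r$, which has positive measure. Thus $\inf_{f\in W}\bar f>0$, and we can choose $f^*\in W$ with $\overline{f^*}\le2\inf_{f\in W}\bar f$. Apply Theorem 5.1 with $K=k$ and with $\varepsilon/3$ in place of $\varepsilon$. ∎

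*Proof of Theorem 1.2.* Apply Theorem 5.1 with $K=\beta k$ and with $\varepsilon/(1+c)$ in place of $\varepsilon$. In each cell with $\Delta_i>0$, the algorithm draws $x$ with probability proportional to $\mu(\{x\})(r_i+\varrho(x-v_i))^\alpha$. The cells, probabilities and weights are computed from $n\beta k$ distances, in time $O(nd\beta k)$. The brackets occur only in the analysis. ∎

## 6 Proof of Theorem 4.2

We use an Auerbach basis, whose classical construction we recall. Choose $e_1,\dots,e_d$ in the unit ball of $\varrho$ to maximize $|\det(e_1,\dots,e_d)|$, and write all vectors in this basis. For $y\ne0$, replacing $e_j$ by $y/\varrho(y)$ multiplies the determinant by $y_j/\varrho(y)$. Therefore
$$\varrho(e_j)\le1\qquad\text{and}\qquad|y_j|\le\varrho(y)\quad\text{for all }y\text{ and }j.\tag{6.4}$$

### 6.1 Step 1: a monotone bound for each coordinate.

Define
$$\phi(y)=\min(1,\varrho(y))^\alpha,\qquad\psi(t)=A\,\mathrm{sgn}(t)\min(1,|t|)^\gamma.$$
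The function $\psi$ is continuous and nondecreasing on $[-\infty,\infty]$, and runs from $-A$ to $A$. (For $\alpha=1$ it clips $t$ to $[-1,1]$.)

**Lemma 6.1.** *For all $y,z\in\mathbb{R}^d$,*
$$|\phi(y)-\phi(z)|\le\sum_{j=1}^d|\psi(y_j)-\psi(z_j)|.$$

*Proof.* It suffices to change one coordinate at a time. Fix all coordinates of $y$ except $y_j=t$, and let $r(t)=\min(1,\varrho(y))$, so that $\phi(y)=r(t)^\alpha$. By (6.4), $r$ is 1-Lipschitz and $\min(1,|t|)\le r(t)\le1$.

On each of the rays $t\ge1$ and $t\le-1$, the function $r^\alpha$ is constant. For $0<|t|<1$ it is locally Lipschitz, and almost everywhere
$$|(r^\alpha)'|\le\alpha r^{\alpha-1}\le\alpha r^{\gamma-1}\le\alpha|t|^{\gamma-1}=\psi'(t).$$
The second inequality uses $r\le1$ and $\gamma\le\alpha$. The third uses $r\ge|t|$ and $\gamma\le1$. Now integrate, using the continuity of $r^\alpha$ and $\psi$ at $0$ and $\pm1$. ∎

### 6.2 Step 2: cutting at quantiles.

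Let $\lambda=h^{1/\alpha}$. The functions to be covered are
$$g_C(x)=\min\Big(1,\frac{f_C(x)}{h(x)}\Big)=\min_{i\le k}\phi\Big(\frac{c_i-x}{\lambda(x)}\Big).$$
Put $\psi_j(t,x)=\psi\big((t-x_j)/\lambda(x)\big)$, and write $c_{ij}$ for the $j$th coordinate of $c_i$. A minimum changes by at most the sum of the absolute changes in its arguments, so Lemma 6.1 gives
$$|g_C(x)-g_{C'}(x)|\le\sum_{i=1}^k\sum_{j=1}^d|\psi_j(c_{ij},x)-\psi_j(c'_{ij},x)|.\tag{6.5}$$

For each $j$, consider the average
$$H_j(t)=\int\psi_j(t,x)\,dq(x),\qquad t\in[-\infty,\infty].$$
It is nondecreasing, it is continuous by dominated convergence, and it runs from $-A$ to $A$. We can therefore cut the $j$th axis into $L$ intervals, on each of which $H_j$ increases by exactly $2A/L$.

A *box* $Q$ is specified by choosing, for every pair $(i,j)$, one interval $[a_{ij},b_{ij}]$ of the $j$th axis. It consists of the tuples $C\in(\mathbb{R}^d)^k$ with $c_{ij}\in[a_{ij},b_{ij}]$ for all $i,j$. There are $L^{dk}$ boxes, and every tuple lies in one of them. For each box set
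$$\ell_Q=\inf_{C\in Q}g_C,\qquad u_Q=\sup_{C\in Q}g_C.$$
These functions take values in $[0,1]$. They are semicontinuous, hence Borel, because each $g_C$ is continuous. By (6.5) and the monotonicity of $\psi_j(\cdot,x)$,
$$u_Q(x)-\ell_Q(x)\le\sum_{i,j}\big(\psi_j(b_{ij},x)-\psi_j(a_{ij},x)\big).$$
Integrating,
$$\int(u_Q-\ell_Q)\,dq\le\sum_{i,j}\big(H_j(b_{ij})-H_j(a_{ij})\big)=dk\cdot\frac{2A}{L}\le\eta.$$
So $(\ell_Q,u_Q)$ is an η-bracket, and it covers $g_C$ for every $C\in Q$. ∎

## References

[1] O. Bachem, M. Lucic, and A. Krause. Scalable $k$-means clustering via lightweight coresets. In *Proc. KDD*, 2018. arXiv:1702.08248.

[2] J. R. Blum. On the convergence of empiric distribution functions. *Ann. Math. Statist.*, 26:527–529, 1955.

[3] V. Braverman, S. H.-C. Jiang, R. Krauthgamer, and X. Wu. Coresets for clustering in excluded-minor graphs and beyond. In *Proc. SODA*, 2021. arXiv:2004.07718.

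[4] K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 39(3):923–947, 2009.

[5] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. A new coreset framework for clustering. In *Proc. STOC*, 2021. arXiv:2104.06133.

[6] J. DeHardt. Generalizations of the Glivenko–Cantelli theorem. *Ann. Math. Statist.*, 42:2050–2055, 1971.

[7] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *Proc. STOC*, 2011. arXiv:1106.1379.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[9] J. Hu, L. Huang, J. Li, and B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

[10] L. Huang, S. H.-C. Jiang, J. Li, and X. Wu. ε-coresets for clustering (with outliers) in doubling metrics. In *Proc. FOCS*, 2018. arXiv:1804.02530.

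[11] M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *Proc. SODA*, pages 598–607, 2010.

[12] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.*, 62(3):516–527, 2001.

[13] M. Naszódi and S. Taschuk. On the transversal number and VC-dimension of families of positive homothets of a convex body. *Discrete Math.*, 310:77–82, 2010.

[14] D. Pollard. Strong consistency of $k$-means clustering. *Ann. Statist.*, 9:135–140, 1981.

[15] M. Telgarsky and S. Dasgupta. Moment-based uniform deviation bounds for $k$-means and friends. In *Proc. NIPS*, 2013. arXiv:1311.1903.

[16] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *Proc. FSTTCS*, 2012. arXiv:1209.4893.
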